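# A Sharp Stability Threshold for Stochastic Gradient Piecewise Deterministic Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient piecewise deterministic Markov processes are approximate samplers that hold a sub-sampled gradient fixed over short time intervals. Because their speed is bounded, they are regarded as stable even at large step sizes. We ask whether they have a stationary distribution at all. Suppose that each factor of the potential is strongly convex with condition number at most $\kappa$. If $\kappa<3+2\sqrt2$, we prove that the stochastic gradient Zig-Zag sampler is geometrically ergodic for every step size, dimension and mini-batch size. The constant is sharp. For any larger $\kappa$ and any given mini-batch size, a standard Gaussian of high enough dimension can be factorised so that the sampler escapes to infinity almost surely, however small the step size. It also escapes for an open set of Bayesian linear regression problems with three coefficients. The stochastic gradient Bouncy Particle Sampler has no such threshold: it is geometrically ergodic for every $\kappa$ and every step size.

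**Keywords:** Bouncy Particle Sampler; Geometric ergodicity; Sign descent; Sub-sampling; Transience; Zig-Zag Sampler

## 1 Introduction

Stochastic gradient samplers accept some bias in return for iterations whose cost does not grow with the data. The best known is stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011). When the factors of the potential are smooth and strongly convex, SGLD with a small step size is a contraction, and its stationary distribution is close to the posterior; see Paulin and Whalley (2026) for recent bounds. With a large step size it can diverge.

Piecewise deterministic Markov processes (PDMPs), such as the Zig-Zag sampler (Bierkens et al., 2019a) and the Bouncy Particle Sampler (Bouchard-Côté et al., 2018), can use sub-sampling without bias, but only if bounds on the event rates are available. Fearnhead et al. (2024) avoid such bounds by freezing a sub-sampled gradient for a time of at most $\varepsilon$. Their algorithms, SG-ZZ and SG-BPS, remain stable in experiments at step sizes for which SGLD fails, and they attribute this to the fixed speed of the dynamics. Their theory gives an $O(\varepsilon)$ error over a finite horizon. Passing to the stationary distribution is left conditional on mixing assumptions.

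A bounded speed excludes exponential blow-up, but it does not exclude a steady drift to infinity. Here we study when such a drift can occur. For SG-ZZ the answer depends on the conditioning of the individual factors, and changes at the value $3+2\sqrt2\approx5.83$. Below this value, every step size gives a geometrically ergodic chain. Above it, there are problems for which no step size gives a stationary distribution, although the target is $\mathcal N(0,I_d)$ and SGLD with a small step size is stable. SG-BPS is stable on all of these problems.

The closest long-time results concern small step sizes and full gradients. Bertazzi et al. (2023, Theorems 3.2 and 3.4) prove geometric ergodicity of splitting schemes in that setting. Bertazzi et al. (2022) give conditions for error bounds that are uniform in time, while their example with sub-sampling concerns a finite horizon. For the exact processes, geometric ergodicity is proved by Bierkens et al. (2019b), Deligiannidis et al. (2019) and Durmus et al. (2020). Agrawal et al. (2024) show that the fluid limit of the exact sub-sampled Zig-Zag process moves downhill. We know of no earlier ergodicity or transience theorem for SG-ZZ or SG-BPS.

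Our negative results come from a resemblance between SG-ZZ in the tails and sign-based stochastic optimisation. Failures of the latter are well known in adaptive filtering (Sethares et al., 1988; Dasgupta et al., 1993) and in machine learning (Karimireddy et al., 2019). Those results do not apply directly. SG-ZZ draws a new factor after each flip, so its direction of travel is selected by a Markov chain on the hypercube whose law depends on the position.

Section 2 defines the samplers. Section 3 states the main results and explains where the threshold comes from. Section 4 treats linear regression, and Section 5 discusses limitations. Proofs of the general results are in the appendices.

## 2 Stochastic gradient PDMP samplers

The target is a probability density $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U=\sum_{j=1}^NU_j$ and each $U_j$ is continuously differentiable. Let $\hat U_j$ be $NU_j$ plus a linear function, with the linear functions summing to zero. Put $g_j=\nabla\hat U_j$, so that $N^{-1}\sum_jg_j=\nabla U$. This covers plain sub-sampling, and also control variates with any centre $\hat x$:
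$$g_j(x)=N\{\nabla U_j(x)-\nabla U_j(\hat x)\}+\nabla U(\hat x).$$

We say that the factors have *condition number at most $\kappa$* if, for each $j$, there is $m_j>0$ such that $\hat U_j$ is $m_j$-strongly convex and $g_j$ is $\kappa m_j$-Lipschitz. Control variates do not affect this property. Using mini-batches, with or without replacement, amounts to replacing the $g_j$ by the family of all batch averages, which preserves the property.

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)$, and $\bar x=\mathbf 1\cdot x/d$.

### 2.1 The algorithms

The state is $z=(x,v)$, and the position $x$ moves with velocity $v$. The grid points $\varepsilon\mathbb N$ cut time into *intervals*. The grid points and the events together cut it into *segments*. At the start of each segment we draw $J$ uniformly from $\{1,\dots,N\}$ and evaluate $g=g_J(x)$. This vector is held fixed until the segment ends.

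* **SG-ZZ.** Here $v\in\{-1,1\}^d$, and $v_i$ is flipped at rate $(v_ig_i)_+$, where $g_i$ is the $i$th entry of $g$.
* **SG-BPS.** Here $|v|=1$. At rate $(v\cdot g)_+$ the velocity becomes $v-2(v\cdot g)g/|g|^2$. At rate $\gamma>0$ it is redrawn uniformly from the sphere.

These are Algorithms 2 and 3 of Fearnhead et al. (2024), the latter with the usual specular reflection and the refreshments described in their text. They are the versions used in their experiments. Their Algorithm 1 allows no further event in an interval once one has occurred. We call this the *one-event version*.

### 2.2 Notions of stability

The sequence $Z_n=(X_{n\varepsilon},V_{n\varepsilon})$ is a Markov chain, with kernel $P$. We call the sampler *ergodic* if there is a probability measure $\pi_\varepsilon$ such that $\|P^n(z,\cdot)-\pi_\varepsilon\|_{TV}\to0$ for every $z$. It is *geometrically ergodic* if this distance is at most $C(z)r^n$ for some $r<1$.

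We say that the sampler *diverges* if $|X_t|\to\infty$ almost surely from every initial state. In that case it has no stationary distribution, and the total variation distance between $\pi$ and the law of $X_t$ tends to its maximal value.

## 3 Stability of stochastic gradient PDMP samplers

### 3.1 A threshold for the Zig-Zag sampler

For $d\ge9$, define
$$k=\lfloor d/2\rfloor+1,\qquad \kappa_d=\frac{\sqrt d+\sqrt k}{\sqrt d-\sqrt k}=3+2\sqrt2+O(1/d).$$

**Theorem 3.1.**

*(a) If the factors have condition number at most $\kappa<3+2\sqrt2$, then SG-ZZ is geometrically ergodic for every $\varepsilon>0$. This holds for all $d$, all $N$ and all mini-batch sizes.*

*(b) Let $d\ge9$ and $\kappa>\kappa_d$, and fix a mini-batch size. There are quadratic factors with condition number at most $\kappa$, all minimised at the origin, for which $\pi=\mathcal N(0,I_d)$ and SG-ZZ diverges for every $\varepsilon>0$, with or without control variates.*

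Part (a) is proved in Appendix A and part (b) in Appendix C. Part (a) does not require refreshment.

The following informal argument explains the constant. Far from the mode, a segment typically ends almost at once unless $v=-\operatorname{sign}(g)$. Each interval therefore moves the position by about $-\varepsilon\operatorname{sign}(g_j(x))$ for some $j$, and unbiasedness of the gradient no longer helps.

Put $\delta=(\kappa-1)/(\kappa+1)$. A positive multiple of $g_j(x)$ lies within about $\delta|x|$ of $x$. The coordinates that move outwards thus account for at most a fraction $\delta^2$ of $\sum_ix_i^2$. The derivative of $\sum_i|x_i|^3$ weights coordinate $i$ in proportion to $x_i^2$. So the $\ell^3$ norm decreases when $\delta^2<1/2$, which is the condition $\kappa<3+2\sqrt2$. When $\delta^2>k/d$, each factor can send a majority of the coordinates outwards from a point on the diagonal.

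### 3.2 A criterion for divergence

Suppose that $g_j(x)=A_jx+b_j$. Let
$$D_\rho=\{\mathbf 1+\xi:\ \xi\cdot\mathbf 1=0,\ |\xi|\le\rho\},$$
and assume that no entry of any $A_j\theta$ vanishes for $\theta\in D_\rho$. Then $s_j=-\operatorname{sign}(A_j\theta)$ does not depend on $\theta\in D_\rho$.

For $\theta\in D_\rho$, define the *tail chain* on $\{-1,1\}^d$, with transition matrix $Q_\theta$, as follows. From $v$, draw $J$ uniformly. If $v=s_J$, remain at $v$; we call this a *hold*. Otherwise flip one of the coordinates in which $v$ and $s_J$ differ, choosing $i$ with probability proportional to $|(A_J\theta)_i|$.

Drawing the same $j$ for $d$ consecutive steps leads to $s_j$ from any state. Hence $Q_\theta$ has a unique stationary law $\mu_\theta$, and this law charges every $s_j$. Let $q(v)$ be the proportion of indices $j$ with $s_j=v$, and define
$$F(\theta)=\frac{\sum_vq(v)\mu_\theta(v)\,v}{\sum_vq(v)\mu_\theta(v)}.\tag{1}$$
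For the one-event version, define instead $F(\theta)=\sum_v\mu_\theta(v)\,v$.

**Proposition 3.2.** *In this setting, suppose that $N^{-1}\sum_jA_j$ is strictly diagonally dominant with positive diagonal. Suppose also that, for some $c>0$ and all $\theta=\mathbf 1+\xi\in D_\rho$,*
$$\rho\,\overline{F(\theta)}-\frac{(\xi\cdot F(\theta))_+}{|\xi|}\ \ge\ c,\tag{2}$$
*where the fraction is zero at $\xi=0$. Then the corresponding version of SG-ZZ diverges for every $\varepsilon>0$.*

*Moreover, there are $C,\alpha>0$, independent of $\varepsilon$, with the following property. If $X_0=r\mathbf 1$ and $r\ge C(\varepsilon+1/\varepsilon)$, then with probability at least $1-e^{-\alpha r/\varepsilon}$ we have $\bar X_t>r/2$ for all $t$ and $\liminf_t\bar X_t/t>0$.*

The proof is in Appendix B. Condition (2) says that the mean velocity points outwards and keeps the process in a cone around $\mathbf 1$.

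The stationary law of a finite chain depends continuously on the transition matrix wherever that law is unique. It follows that (2) survives, with a smaller $c$, any sufficiently small uniform perturbation of $(Q_\theta,q)$ on $D_\rho$.

### 3.3 The Bouncy Particle Sampler

Define
$$G(x)=\max_j\frac{x\cdot g_j(x)}{1+|g_j(x)|}.$$

**Theorem 3.3.** *Suppose that each $x\cdot g_j(x)$ is bounded below, and let $\varepsilon,\gamma>0$ be arbitrary. If $G(x)\to\infty$ as $|x|\to\infty$, then SG-BPS is ergodic. If $\liminf_{|x|\to\infty}G(x)/|x|>0$, then it is geometrically ergodic. In particular:*

*(a) SG-BPS is ergodic whenever every $\hat U_j$ is convex and bounded below;*

*(b) it is geometrically ergodic whenever the factors have condition number at most $\kappa$, for any finite $\kappa$.*

The proof is in Appendix D. If control variates are centred at the mode, then every $g_j$ vanishes there, and convexity alone suffices in (a).

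The difference between the two samplers is geometric. If $x\cdot g\ge0$, a reflection triggered by $g$ cannot increase $x\cdot v$, so every factor helps, however the discretisation weights it. A coordinate flip triggered by the same $g$ can increase $x\cdot v$.

## 4 Illustrative example: Linear regression

Let $y_j\sim\mathcal N(a_j\cdot x,\sigma^2)$ with $x\in\mathbb R^3$. Take the prior $\mathcal N(0,\tau^2I_3)$ and share it equally between the factors. Then $g_j(x)=A_jx+b_j$, where
$$A_j=\frac N{\sigma^2}\Big(a_ja_j^\top+\frac{\sigma^2}{N\tau^2}I_3\Big).$$
The responses and the control variates affect only the $b_j$. Consider the vectors
$$p_1=(3,-1,-1),\qquad p_2=(-1,3,-1),\qquad p_3=(-1,-1,3).$$
This pattern is a classical destabilising input for signed adaptive filters (cf. Sethares et al., 1988).

**Proposition 4.1.** *There is an absolute constant $\eta>0$ with the following property. Suppose that each $a_j$ lies within $\eta$ of one of $p_1,p_2,p_3$, that each of the three groups contains a proportion of the data within $\eta$ of $1/3$, and that $\sigma^2/(N\tau^2)\le\eta$. Then, for all responses, all control variates and every $\varepsilon>0$, both SG-ZZ and its one-event version diverge, while SG-BPS is geometrically ergodic.*

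*Proof.* The claim about SG-BPS follows from Theorem 3.3(b). For SG-ZZ, first take three factors with $A_l=p_lp_l^\top$, and let $\rho=1/5$. The sum of these matrices has diagonal entries $11$ and off-diagonal entries $-5$, so it is strictly diagonally dominant.

On $D_\rho$ we have $p_l\cdot\theta=1+4\xi_l>0$. Thus $A_l\theta$ is a positive multiple of $p_l$, and $Q_\theta$ does not depend on $\theta$. The vector $s_l$ has entry $-1$ in position $l$ and $+1$ elsewhere. By symmetry, (1) gives $F=\frac13\mathbf 1$.

For the one-event version, consider the number of positive entries of the tail chain. It is a birth-and-death chain with these transition probabilities.

| Positive entries | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Up | $1$ | $4/5$ | $1/6$ | $0$ |
| Down | $0$ | $1/5$ | $1/2$ | $1$ |

Its stationary law is $(3,15,24,4)/46$, so $F=\frac2{23}\mathbf 1$. Condition (2) therefore holds for both versions.

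For the actual data, $q$ is determined by the group proportions, and $Q_\theta$ is an average over $j$ of matrices that depend continuously on $\sigma^2A_j/N$. As $\eta\to0$, the pair $(Q_\theta,q)$ converges to the one above, uniformly in $\theta$ and $N$. Strict diagonal dominance and the non-vanishing of the entries of $A_j\theta$ also persist. Proposition 3.2 now applies. ∎

In particular, suppose that the covariates are drawn independently and uniformly from the union of the three balls. Then, almost surely, SG-ZZ diverges for all sufficiently large $N$.

## 5 Discussion

For convex factors that are bounded below, the stability at large step sizes observed by Fearnhead et al. (2024) always holds for SG-BPS. For SG-ZZ it is guaranteed when the factors are well conditioned, and can otherwise fail at every step size. No assumption on $\pi$ alone that admits standard Gaussians of all dimensions can make the finite-horizon accuracy of SG-ZZ uniform in time. Single-observation factors in regression are nearly of rank one, which gives a reason to prefer SG-BPS for such models.

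The divergence is a tail phenomenon. Proposition 3.2 guarantees escape from distances of order $\varepsilon+1/\varepsilon$, with a constant that depends on the model and may be very large. A run started at the mode with a small step size may behave well for a long time, so our results do not conflict with the published experiments. The risk is greater with large step sizes or poor initialisation.

Several questions remain. We have not settled the case $\kappa=3+2\sqrt2$. In a fixed dimension $d\ge9$, we locate the threshold only between $3+2\sqrt2$ and $\kappa_d$. Our positive results do not cover the one-event versions or Gaussian velocities, and they do not bound the distance between the $x$-marginal of $\pi_\varepsilon$ and $\pi$.

## Appendix A Proof of Theorem 3.1(a)

A set is *small* if, for some $n$, the measures $P^n(z,\cdot)$ with $z$ in the set dominate a common nonzero measure. We use the following standard criterion for both samplers.

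**Lemma A.1.** *Suppose that every compact set is small. Let $W\ge0$ be continuous, with $\mathbb E_zW(Z_1)\le W(z)-c$ outside a compact set for some $c>0$. Then the sampler is ergodic. If $|W(Z_1)-W(Z_0)|$ is also bounded by a constant, then it is geometrically ergodic.*

*Proof.* Since the speed is bounded, $PW$ is locally bounded. The drift condition makes the chain hit a small set from every state, so it is irreducible. It is aperiodic because a small set cannot meet two cyclic classes. Theorems 11.3.4 and 13.3.3 of Meyn and Tweedie (2009) give ergodicity. With bounded increments, $e^{\alpha W}$ satisfies the geometric drift condition of their Theorem 15.0.1 for small $\alpha>0$. ∎

### A.1 Drift

We take $W(x,v)=\|x\|_3$, which has bounded increments. Consider an interval that starts at position $x$. All positions in it lie within $\ell=\varepsilon\sqrt d$ of $x$. Let $K$ be the number of segments in the interval.

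We first bound $\mathbb EK$ uniformly in the initial state. Let $L_1$ be the Lipschitz constant of $g_1$, and call coordinate $i$ *large* if $|g_{1,i}(x)|>L_1\ell$. For a large coordinate, the sign of $g_{1,i}$ is constant during the interval. For the other coordinates, $|g_{1,i}|\le2L_1\ell$ throughout.

Given the past, each segment has probability at least $p=N^{-1}\exp(-2dL_1\ell\varepsilon)$ of using $J=1$ and having the exponential clocks of all non-large coordinates exceed $\varepsilon$. In a run of such segments only large coordinates flip, and each flips at most once. A run of $d+1$ such segments therefore reaches the end of the interval. Hence
$$\mathbb EK\le(d+1)p^{-(d+1)}.\tag{3}$$

Next put $c_j=2/\{(1+\kappa)m_j\}$ and $\delta=(\kappa-1)/(\kappa+1)<1/\sqrt2$. By the usual contraction estimate for gradient descent, the map $y\mapsto y-c_jg_j(y)$ is $\delta$-Lipschitz.

Consider a segment with factor $j$, frozen gradient $g$, velocity $v$ and total rate $\Lambda=\sum_i(v_ig_i)_+$. At any position $y$ on this segment, $|y-c_jg|\le\delta|y|+C_0$, where $C_0$ does not depend on $x$. Let $y^+$ be the vector with entries $(v_iy_i)_+$. Then
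$$|y^+|\le c_j\Lambda+\delta|y|+C_0 .$$
Fix $\delta_1\in(\delta,1/\sqrt2)$. There is $a>0$ such that, for all large $|x|$, the bound $\Lambda\le a|x|$ implies $|y^+|\le\delta_1|y|$. On such a segment, using $\|y\|_3\le|y|$,
$$\frac{\mathrm d}{\mathrm dt}\|y\|_3=\frac{\sum_iv_iy_i|y_i|}{\|y\|_3^2}=\frac{2|y^+|^2-|y|^2}{\|y\|_3^2}\le-(1-2\delta_1^2).$$
On any other segment the derivative is at most $d^{1/3}$, and the conditional mean duration is at most $1/(a|x|)$. Therefore
$$\mathbb E_z\|X_\varepsilon\|_3-\|x\|_3\le-(1-2\delta_1^2)\varepsilon+\frac{(1+d^{1/3})\,\mathbb EK}{a|x|}.$$
Together with (3), this is the required drift condition.

### A.2 Compact sets are small

We adapt the control arguments of Bierkens et al. (2019b). The paths will be built on a scale at which the discretisation is negligible.

A *path* has velocities in $\{-1,1\}^d$ and flips one coordinate at each of finitely many times $0<t_1<t_2<\dots<T$. It is *admissible* for a potential $\Psi$ if every coordinate is flipped at least once, and $v_i\partial_i\Psi(x)>0$ just before each flip of coordinate $i$. Write $z\to z'$ if an admissible path joins $z$ to $z'$.

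This relation is transitive. By time reversal, $(x,v)\to(x',v')$ implies $(x',-v')\to(x,-v)$. Shifting one flip of coordinate $i$ by $s$ shifts the final position by $\pm2se_i$. An admissible path can therefore be adjusted to accommodate any sufficiently small changes in its initial position, final position and duration.

**Lemma A.2.** *Let $\Psi$ be strongly convex with Lipschitz gradient. Any two states are joined by admissible paths of every sufficiently large duration.*

*Proof.* Fix $z$, and consider the open set $\mathcal R=\{z':z\to z'\}$.

To see that $\mathcal R$ is nonempty, start from $z$ and flip coordinate $i$ whenever $v_i\partial_i\Psi\ge1$. The flips do not accumulate, since $\nabla\Psi$ is Lipschitz. Along this path $\Psi$ increases at rate at most $d$. If some coordinate were never flipped, $\Psi$ would grow quadratically in time. So all coordinates are flipped, and a small perturbation makes the flip times distinct and positive.

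Let $P_t$ be the semigroup of the exact Zig-Zag process with rates $(v_i\partial_i\Psi)_+$. It preserves the probability measure with density proportional to $e^{-\Psi(x)}$ and uniform velocity (Bierkens et al., 2019a). We have $P_t(y,\mathcal R)=1$ for $y\in\mathcal R$. Invariance then implies that, for almost every $y\notin\mathcal R$, we have $P_t(y,\mathcal R)=0$ for all rational $t$.

Let $\mathcal B$ be the open set of states $y$ such that $y\to y'$ for some $y'\in\mathcal R$. Every $y\in\mathcal B$ has $P_t(y,\mathcal R)>0$ for some rational $t$. The open set $\mathcal B\setminus\overline{\mathcal R}$ is thus null, and hence empty. Conversely, let $y\in\overline{\mathcal R}$, and choose $y'$ with $y\to y'$. Adjusting the starting point shows that $y'\in\mathcal R$, so $y\in\mathcal B$.

Hence $\overline{\mathcal R}=\mathcal B$ is open and closed, and is a union of sheets $\mathbb R^d\times\{v\}$. On each such sheet $\mathcal R$ meets the nonempty open set $\{v_i\partial_i\Psi>0\}$. It therefore also meets the sheet with $v_i$ flipped. It follows that $\mathcal R$ is dense.

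For any $z'$, time reversal shows that $\{y:y\to z'\}$ is open and nonempty. This set meets $\mathcal R$, so $z\to z'$. Finally, the durations of loops $z'\to z'$ contain an open interval, and sums of such durations cover a half-line. ∎

The functions $x\mapsto\nabla U(rx)/r$ are uniformly Lipschitz and uniformly strongly monotone, and their values at $0$ tend to $0$. Along a sequence of integers $r\to\infty$, they converge locally uniformly to $\nabla\Psi$ for some $\Psi$ as in Lemma A.2.

Choose $T\in\varepsilon\mathbb N$ and, for each $v$, a $\Psi$-admissible path of duration $T$ from $(0,v)$ to $(0,\mathbf 1)$. Dilate these paths by $r$ in space and time. For large $r$ in the sequence, the gaps between flips and the values of $v_i\partial_iU$ at the flips are all at least a constant multiple of $r$.

Now fix $R$, and take $r$ large. Move the initial position to any $|x|\le R$, and shift each flip time by at most $R+1$. The flips remain in order within $(0,rT)$, and $v_i\partial_iU\ge1$ within distance $\ell$ of each flip of coordinate $i$. At the start of the segment that ends in this flip, some factor therefore gives it a rate of at least $1$.

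All rates are bounded on the region visited. So SG-ZZ performs exactly this sequence of flips with a density, in the flip times, that is bounded below on the cube of shifts, uniformly in $|x|\le R$.

Select one flip of each coordinate, and restrict the other shifts to have total size at most $1/2$. The $d$ selected shifts map affinely, with Jacobian $2^d$, onto a set of final positions containing the unit ball. Thus, for $|x|\le R$, the measure $P^{rT/\varepsilon}(z,\cdot)$ dominates a fixed multiple of Lebesgue measure on $\{|y|\le1\}\times\{\mathbf 1\}$. Lemma A.1 completes the proof. ∎

## Appendix B Proof of Proposition 3.2

We average over blocks of intervals and then apply a test function, as is usual for non-homogeneous random walks (Fayolle et al., 1995).

**Lemma B.1.** *For each $\eta>0$ there are $K\in\mathbb N$ and $C_1$, independent of $\varepsilon$, such that*
$$\big|\mathbb E_{(x,v)}[X_{K\varepsilon}-x]-K\varepsilon F(\theta)\big|\le\eta K\varepsilon$$
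*for all $v$ and all $x=r\theta$ with $\theta\in D_\rho$ and $r\ge C_1(\varepsilon+1/\varepsilon)$.*

*Proof.* Let $Y_1,Y_2,\dots$ be the states of the tail chain at its successive holds. They form a Markov chain. By the ergodic theorem, its stationary law is proportional to $q\mu_\theta$.

From any state, the next hold occurs at $s_1$, within $d+1$ draws, with probability at least $N^{-d-1}$. By Doeblin's theorem, $K^{-1}\sum_{l\le K}\mathbb EY_l\to F(\theta)$ uniformly in $\theta$ and $v$. Fix $K$ so that the error is at most $\eta/2$. The number of draws up to the $K$th hold is tight, uniformly in $\theta$ and $v$.

Now let $C_1\to\infty$. The following estimates are uniform in $\varepsilon$, $\theta$, $v$ and $r\ge C_1(\varepsilon+1/\varepsilon)$. At every position $y$ reachable by time $K\varepsilon$,
$$g_j(y)/r=A_j\theta+O\{(K\varepsilon+1)/r\}=A_j\theta+O(1/C_1).$$
A segment with $v=s_J$ therefore has rate zero, and lasts until the end of its interval. Any other segment has total rate at least a constant multiple of $r$. Its first clock rings after a mean time $O(\varepsilon/C_1)$. The law of the coordinate that rings is within $O(1/C_1)$ of that used by the tail chain.

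Couple the factors and the flipped coordinates draw by draw. By tightness, the following holds with probability $1-o(1)$: the two processes agree up to the $K$th hold, and the other segments up to that point have total duration $o(1)\varepsilon$. On this event, the $l$th hold is the last segment of the $l$th interval, and
$$X_{K\varepsilon}-x=\varepsilon\sum_{l\le K}Y_l+o(1)\varepsilon.$$
Since $|X_{K\varepsilon}-x|\le K\varepsilon\sqrt d$ always, the claim follows.

In the one-event version, each interval corresponds to a single draw. The same argument applies with $Y_l$ equal to the state of the tail chain after $l$ draws. ∎

Let $x^\perp=x-\bar x\mathbf 1$, and define
$$H(x)=\rho\bar x-\sqrt{M^2+|x^\perp|^2},\qquad M=C_2(\varepsilon+1/\varepsilon).$$
Then $|\nabla H|\le1+\rho$ and $\|\nabla^2H\|\le1/M$. If $H(x)>0$, then $\bar x>M/\rho$ and $\theta=x/\bar x\in D_\rho$. Condition (2) gives $\nabla H(x)\cdot F(\theta)\ge c$.

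Apply Lemma B.1 with $\eta=c/\{4(1+\rho)\}$. For $C_2$ large, independently of $\varepsilon$, Taylor's theorem gives on $\{H>0\}$
$$\mathbb EH(X_{K\varepsilon})-H(x)\ge\tfrac34cK\varepsilon-\frac{dK^2\varepsilon^2}{2M}\ge\tfrac12cK\varepsilon.\tag{4}$$

Put $H_n=H(X_{nK\varepsilon})$. The increments of $H_n/\varepsilon$ are bounded by $(1+\rho)K\sqrt d$. So there is $\alpha_0>0$, independent of $\varepsilon$, such that $\exp(-\alpha_0H_n/\varepsilon)$ is a supermartingale until $H_n\le0$. For $0\le h<H_0$, it follows that
$$\Pr(H_n\le h\text{ for some }n)\le\exp\{-\alpha_0(H_0-h)/\varepsilon\}.\tag{5}$$

Let $\mathcal E$ be the event $\{\liminf_t\bar X_t/t>0\}$. By (4) and the strong law for bounded martingale differences, $\mathcal E$ occurs almost surely on the event that $H_n$ stays positive.

For the quantitative claim, take $X_0=r\mathbf 1$ with $r\ge4M/\rho$, and put $h=\rho r/2$. The bound in (5) is then at most $\exp\{-\alpha_0\rho r/(4\varepsilon)\}$. If $H_n>h$, then $\bar X_{nK\varepsilon}>r/2+M/\rho$. Taking $C_2\ge\rho K$ ensures that $\bar X_t>r/2$ throughout the following block.

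It remains to treat an arbitrary initial state. Fix $\varepsilon$ and a compact set of initial states. Diagonal dominance gives $v_i(\sum_jA_jv)_i>0$ for all $i$ and $v$. Consider the following sequence of moves.

1. Run without events for a fixed number of intervals, chosen so that $v_i\partial_iU\ge1$ for all $i$ throughout the ball of radius $d^{3/2}\varepsilon$ around the position reached.
2. Flip the negative coordinates of $v$, one per interval. For each of these flips, some factor provides a rate of at least $1$.
3. Run with velocity $\mathbf 1$, along which $H$ increases at rate $\rho$, until a grid time at which $H\ge\varepsilon$.

These moves take a bounded time, during which all rates are bounded. Their probability is therefore bounded below. By (5), $\Pr_z(\mathcal E)$ is bounded away from zero on each compact set.

Lévy's zero-one law gives $\Pr_{Z_n}(\mathcal E)\to0$ almost surely on the complement of $\mathcal E$. On that complement, the chain thus visits each compact set only finitely often. So $|X_t|\to\infty$ almost surely, whether or not $\mathcal E$ occurs. ∎

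## Appendix C Proof of Theorem 3.1(b)

### C.1 The factors

We begin with mini-batches of size one. There is one factor for each subset $S\subset\{1,\dots,d\}$ of size $k$. Let $u=\mathbf 1/\sqrt d$. Let $w=w_S$ be the unit vector orthogonal to $u$ with entries
$$w_i=-\sqrt{\frac{d-k}{kd}}\quad(i\in S),\qquad w_i=\sqrt{\frac{k}{(d-k)d}}\quad(i\notin S).$$
For small $\eta\ge0$, put $t=(1+\eta)\sqrt{k/(d-k)}$ and $\beta=1-2t^2/(d-2)$. Define $\hat U_S(x)=\frac12x^\top A_Sx$, where
$$A_S=uu^\top+t(uw^\top+wu^\top)+(1+2t^2)ww^\top+\beta(I-uu^\top-ww^\top).$$

The average of $w_S$ over $S$ is zero, and the average of $w_Sw_S^\top$ is $(I-uu^\top)/(d-1)$. Since $1+2t^2+(d-2)\beta=d-1$, the average of the $A_S$ is $I$. The target is therefore $\mathcal N(0,I_d)$.

On the span of $u$ and $w$, the eigenvalues of $A_S$ are
$$\lambda_\pm=\sqrt{1+t^2}\,\big(\sqrt{1+t^2}\pm t\big).$$
As $t\ge1$, we have $\lambda_-\le2-\sqrt2<5/8$ and $\lambda_+>1$. At $\eta=0$ we have $5/8\le\beta<1$ for every $d\ge9$. So $\lambda_-<\beta<\lambda_+$ for small $\eta$.

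The condition number of $A_S$ is then $(\sqrt{1+t^2}+t)^2$. This equals $\kappa_d$ at $\eta=0$, and is less than $\kappa$ for small $\eta$. Finally,
$$(A_S\mathbf 1)_i=-\eta\quad(i\in S),\qquad(A_S\mathbf 1)_i=b:=1+\frac{(1+\eta)k}{d-k}\quad(i\notin S).$$

### C.2 The mean velocity

Write $\theta=\mathbf 1+\eta\zeta$, with $\eta>0$ and with $\zeta\perp\mathbf 1$ small. The absolute values of the entries of $A_S\theta$ are
$$\eta\{1-(A_S\zeta)_i\}\quad(i\in S),\qquad b+\eta(A_S\zeta)_i\quad(i\notin S).\tag{6}$$
The vector $s_S$ equals $+1$ on $S$ and $-1$ elsewhere. Hence $\overline{F(\theta)}=(2k-d)/d>0$. To obtain (2), it suffices to prove that $\zeta\cdot F\le0$ for all small $\eta$ and $\zeta$.

Identify a velocity with the set $T$ of its positive coordinates. Suppose that $S\ne T$ is drawn. If $T\subset S$, the factor $\eta$ in (6) cancels from the transition probabilities. Otherwise their denominator contains a term close to $b$. In both cases the probabilities extend smoothly to $\eta=0$, as functions of $(\eta,\zeta)$ near $(0,0)$.

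At $\eta=0$, repeatedly drawing the same $S$ still leads to $S$, so the stationary law remains unique. Thus $F=F(\eta,\zeta)$ is smooth near $(0,0)$. By symmetry, $F(\eta,0)$ is a multiple of $\mathbf 1$. We claim that
$$\zeta\cdot\mathrm D_\zeta F(0,0)\,\zeta<0\qquad\text{for all nonzero }\zeta\perp\mathbf 1.\tag{7}$$

Fix such a $\zeta$. Let $Q_\sigma$ and $\mu_\sigma$ be the transition matrix and stationary law at the parameters $(0,\sigma\zeta)$. Put $\zeta(T)=\sum_{i\in T}\zeta_i$ and $f(T)=\zeta(T)1_{\{|T|=k\}}$. Then
$$\zeta\cdot F(0,\sigma\zeta)=\frac{2\mu_\sigma(f)}{\mu_\sigma(|T|=k)},\qquad\mu_0(f)=0.$$
The series $h=\sum_{n\ge0}Q_0^nf$ converges by Doeblin's theorem, and $(I-Q_0)h=f$. Hence $\mu_\sigma(f)=\mu_\sigma\{(Q_\sigma-Q_0)h\}$. Writing $Q'$ for the derivative of $Q_\sigma$ at zero, we must show that $\mu_0(Q'h)<0$.

The chain $Q_0$ is invariant under permutations of the coordinates. From a set $T$ of size $m$, it stays put, adds a uniform element of $T^c$, or removes a uniform element of $T$. The probabilities of these three moves depend only on $m$. Given the type of move, the mean of $\zeta(\cdot)$ at the new state is $\zeta(T)$ multiplied respectively by
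$$1,\qquad 1-\frac1{d-m},\qquad 1-\frac1m.$$
These numbers are nonnegative. By induction on the terms of the series,
$$h(T)=a(|T|)\,\zeta(T)\qquad\text{with }a\ge0.$$
The term $n=1$ shows that $a(k-1)>0$, since $d-k+1\ge2$.

At $\eta=0$, a transition depends on $\sigma$ only if $T\subsetneq S$. The range of $A_S-\beta I$ is spanned by vectors that are constant on $S$. So $(A_S\zeta)_i-\beta\zeta_i$ is constant for $i\in S$. By (6), the probability of adding $i\in S\setminus T$ has derivative
$$-\frac{\beta}{|S\setminus T|}\big(\zeta_i-\bar\zeta_{S\setminus T}\big),$$
where $\bar\zeta_{S\setminus T}$ is the mean of the entries of $\zeta$ over $S\setminus T$. Therefore
$$Q'h(T)=-\frac{\beta}{N}\sum_{S\supsetneq T}\frac{a(|T|+1)}{|S\setminus T|}\sum_{i\in S\setminus T}\big(\zeta_i-\bar\zeta_{S\setminus T}\big)^2\le0.$$

Choose $i,l$ with $\zeta_i\ne\zeta_l$, and a set $T$ of size $k-2$ that contains neither. The term with $S=T\cup\{i,l\}$ makes the inequality strict. This $T$ can be reached from that $S$ by two removals, so $\mu_0(T)>0$. This proves (7).

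By continuity, there is $\rho_0\in(0,1)$ such that the quadratic form of $\mathrm D_\zeta F(\eta,\zeta)$ is negative definite on $\mathbf 1^\perp$ whenever $\eta,|\zeta|\le\rho_0$. Integrating from $0$ to $\zeta$ gives $\zeta\cdot F(\eta,\zeta)\le0$.

Fix a small $\eta>0$. Then (2) holds with $\rho=\eta\rho_0<1$, and Proposition 3.2 gives divergence. That proposition allows arbitrary $b_j$, so control variates do not change the conclusion.

### C.3 Mini-batches

Fix a mini-batch size $B$. List the subsets of size $k$ periodically as $S_1,S_2,\dots$. For large $N$ and $\omega$, set
$$\tilde A_j=\omega^jA_{S_j}\quad(j<N),\qquad\tilde A_N=\omega^NI-\sum_{j<N}\tilde A_j.$$
Take factors with Hessians $N\omega^{-N}\tilde A_j$. Their average is $I$. As $\omega\to\infty$ we have $\omega^{-N}\tilde A_N\to I$, so all of them are positive definite with condition number at most $\kappa$ for large $\omega$.

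Consider a batch whose largest index is $j$. After multiplication by a positive scalar, its Hessian converges as $\omega\to\infty$. The limit is $A_{S_j}$ if $j<N$, and $I$ if $j=N$. Positive scalars do not affect the tail chain, and none of these limits has a vanishing entry when applied to $\theta\in D_\rho$.

The probability that the largest index equals $j$ is nondecreasing in $j$, and is at most $B/N$. As $N\to\infty$, this index therefore equals $N$ with vanishing probability, and its residue modulo $\binom dk$ becomes uniform.

Choose first $N$ and then $\omega$ large. The pair $(Q_\theta,q)$ for the batches is then as close as we wish, uniformly on $D_\rho$, to the pair in Section C.2. So (2) holds, and Proposition 3.2 applies again. ∎

## Appendix D Proof of Theorem 3.3

### D.1 Drift

Choose $C_0\ge0$ such that $x\cdot g_j(x)\ge-C_0$ for all $x$ and $j$. We use $\Phi(x,v)=\frac12|x+v/\gamma|^2$, whose cross term is familiar from kinetic Langevin dynamics (Mattingly et al., 2002).

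The motion changes $\Phi$ at rate $x\cdot v+1/\gamma$. Refreshments change it at mean rate $-x\cdot v$.

Consider a segment that starts at $x'$, with frozen gradient $g$ and bounce rate $\lambda=(v\cdot g)_+$. A bounce after time $s$ changes $\Phi$ by
$$-\frac{2\lambda}{\gamma|g|^2}\,g\cdot(x'+sv)\le-\frac{2\lambda}{\gamma|g|^2}\,g\cdot x'.$$
Thus the error caused by freezing the gradient has a favourable sign. The rates are bounded during the interval, and $\lambda\le|g|$. Dynkin's formula gives
$$\mathbb E_z\Phi(Z_1)-\Phi(z)\le\frac{(1+2C_0)\varepsilon}{\gamma}-\frac2\gamma\,\mathbb E_z\int_0^\varepsilon\frac{\lambda^2}{|g|^2}(g\cdot x')_+\,\mathrm dt.\tag{8}$$
Here $x'$, $g$ and $\lambda$ refer to the current segment, and the integrand is zero if $g=0$.

With probability $1-e^{-\gamma\varepsilon/2}$ there is a refreshment before time $\varepsilon/2$. Consider the segment that begins at the first refreshment. With probability at least $1/N$, its factor attains the maximum in $G(x')$. Independently, its velocity satisfies $v\cdot g\ge|g|/2$ with probability at least a positive constant depending only on $d$.

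Given these events, the mean duration of the segment is at least
$$\frac{1-e^{-(\lambda+\gamma)\varepsilon/2}}{\lambda+\gamma}\ge\frac1{|g|+\gamma+2/\varepsilon}.$$
Keep only this segment in the integral in (8). For some constants $c,C>0$, we obtain
$$\mathbb E_z\Phi(Z_1)-\Phi(z)\le C-c\inf_{|y-x|\le\varepsilon}G(y).\tag{9}$$

If $G\to\infty$, then (9) is the drift condition of Lemma A.1 with $W=\Phi$.

If $G$ grows at least linearly, take $W=|x+v/\gamma|$, whose increments are at most $\varepsilon+2/\gamma$. For large $|x|$, (9) gives $\mathbb E_zW(Z_1)^2\le W(z)^2-c'W(z)$ for some $c'>0$. By Jensen's inequality, $\mathbb E_zW(Z_1)\le W(z)-c'/2$.

### D.2 Compact sets are small

Let $|x|\le R$, and let $T\in\varepsilon\mathbb N$ be large. Consider trajectories on $[0,T]$ with no bounces and exactly two refreshments. Let these occur at times $s\le1$ and $s+t$, with new velocities $w_1$ and $w_2$. The bounce rates are bounded on the reachable region. So these trajectories have a density in $(s,t,w_1,w_2)$ that is bounded below.

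The final velocity is $w_2$, and the final position is
$$x+sv+(T-s)w_2+y,\qquad y=t(w_1-w_2).$$
For $t>0$ and $w_1\ne w_2$, the map $(t,w_1)\mapsto y$ is a diffeomorphism onto $\{y\cdot w_2<0\}$. Its inverse has $t=|y|^2/(-2y\cdot w_2)$.

Final positions in the unit ball correspond to values of $y$ with $|y+Tw_2|\le R+3$. For large $T$, these values form a compact subset of the half-space, on which $t<T-1$ and the Jacobian is bounded above and below. Hence $P^{T/\varepsilon}(z,\cdot)$ dominates a fixed multiple of the uniform law on the product of the unit ball and the sphere. Lemma A.1 now gives both general statements.

### D.3 Convex factors

In case (a), convexity gives $x\cdot g_j(x)\ge\hat U_j(x)-\hat U_j(0)$, which is bounded below. For any $r>0$, applying the gradient inequality at the point of norm $r$ in the direction of $g_j(x)$ gives
$$x\cdot g_j(x)\ge r|g_j(x)|+\hat U_j(x)-\max_{|y|\le r}\hat U_j(y).$$
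Since $U$ is convex and $e^{-U}$ is integrable, $\max_j\hat U_j(x)\ge U(x)\to\infty$. Choosing the maximising $j$ gives $G(x)\ge r$ for all large $|x|$. Thus $G\to\infty$.

In case (b), we have
$$x\cdot g_j(x)\ge m_j|x|^2-|g_j(0)||x|,\qquad|g_j(x)|\le\kappa m_j|x|+|g_j(0)|.$$
So $x\cdot g_j(x)$ is bounded below and $\liminf_{|x|\to\infty}G(x)/|x|\ge1/\kappa$. ∎
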